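# Robustness against Frequency-Sparse Adversarial Perturbations: The Sharp Rate of Data Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pal, Vidal and Sulam showed that a classifier on $[0,1]^n$ can withstand changes to $\epsilon$ pixels only if the data localize on a set of volume $C\exp(-\epsilon^2/n)$. We determine how much of this conclusion survives when the attacker changes $\epsilon$ coefficients in another orthonormal basis. For the discrete cosine basis, the Hadamard basis, and every other basis with entries $O(n^{-1/2})$, the exponent $\epsilon^2/n$ is false. Up to constant factors, the correct exponent is
$$\frac{\epsilon^3}{n^2}\log^2\frac{en}{\epsilon}.$$
Every robust classifier forces this much localization, and for budgets up to a constant fraction of $n$, a linear classifier needs no more. We also prove that the exponent $\epsilon^3/n^2$ is forced in every orthonormal basis. The necessary conditions follow from transport–entropy inequalities for the Hamming distance on a rotated cube.

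## 1 Introduction

Concentration of measure rules out robust classification when the data are spread over the input space (Shafahi et al., 2019). Pal et al. (2023) turned this into a statement about data: a distribution that admits an $\ell_2$-robust classifier must put most of its mass on a set of small volume. Pal et al. (2024) named this property *localization* and studied it for attacks on a few pixels. Their sufficient condition for robustness holds for every distance. Their necessary condition, with exponent $\epsilon^2/n$, is proved only for pixel attacks.

Attacks can also be sparse in frequency. Tsuzuku and Sato (2019) perturb along single Fourier vectors, and Guo et al. (2019) change one discrete cosine (DCT) coefficient at a time. We ask how far the necessary condition extends to such attacks.

The existing proof rests on an inequality of Talagrand (1995) for product measures, as do the related bounds of Marton (1986) and Harper (1999). In a rotated basis, the uniform measure on the cube is not a product. Work on coordinate hit-and-run does treat general convex bodies (Laddha and Vempala, 2021; Fernandez, 2023, 2026; Kook and Vempala, 2026), but it controls moves in one coordinate. In the DCT basis, half of the cube has a one-step boundary of volume $O(\log n/n)$, by Example 4.3 below. Iterating even the best linear isoperimetric inequality therefore gives nothing for $\epsilon\ll n/\log n$.

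The answer is governed by the boundary of the cube. Throughout, we write
$$\Lambda=\frac{\epsilon^3}{n^2}\log^2\frac{en}{\epsilon}.$$
Our results are as follows.

1. In Section 2, we show that robustness implies localization with exponent $c\epsilon^3/n^2$ in every orthonormal basis.
2. In Section 3, we raise the exponent to $c\Lambda$ for flat bases, which include the DCT and Hadamard bases.
3. In Section 4, we construct, for every flat basis, a robustly classifiable distribution whose localization exponent is only $O(\Lambda)$. Thus both the power and the logarithmic factor are sharp.

## 2 A Robust Classifier forces Localization in Every Basis

Let $\mu$ be the uniform measure on $\mathcal X=[0,1]^n$. Let $U=(u_1,\dots,u_n)$ be an orthonormal basis, and let $u_{ij}$ be pixel $j$ of $u_i$. Define
$$d_U(x,x')=\#\{i:\langle u_i,x-x'\rangle\ne0\}.$$
We call $U$ **$b$-flat** if $|u_{ij}|\le b/\sqrt n$ for all $i,j$. Hadamard bases are $1$-flat and the two-dimensional DCT is $2$-flat. The letters $c,C$ denote positive universal constants, and $c_b,C_b$ depend only on $b$.

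Let $(X,Y)$ be a labelled image with class conditionals $q_1,\dots,q_K$. For a Borel classifier $f$ and an integer $1\le\epsilon\le n$, the robust risk is
$$R_U(f,\epsilon)=\mathbb P\big(\exists x'\in\mathcal X:\ d_U(X,x')\le\epsilon,\ f(x')\ne Y\big).$$

**Definition 2.1** (Pal et al., 2024). A distribution $q$ is $(C,\alpha,\delta)$-localized if some set $S$ has $q(S)\ge1-\delta$ and $\mathrm{Vol}(S)\le Ce^{-\alpha}$.

**Theorem 2.2.** *Let $\alpha=c\epsilon^3/n^2$ if $U$ is arbitrary, or $\alpha=c_b\Lambda-1$ if $U$ is $b$-flat.*

1. *Measurable sets $A,B\subseteq\mathcal X$ with $d_U(A,B)\ge\epsilon$ satisfy $\min\{\mathrm{Vol}(A),\mathrm{Vol}(B)\}\le e^{-\alpha}$.*
2. *If $R_U(f,\epsilon)\le\delta$, then each $q_k$ is $(C_k,\alpha,\delta/\mathbb P(Y=k))$-localized, where $C_k=1/(1-\mathrm{Vol}(f^{-1}(k)))$. For all classes but at most one, $C_k$ can be replaced by $1$.*

We deduce this from a transport–entropy inequality. A **test function** is a Borel map $F:\mathbb R^n\to[0,n]$ that is $1$-Lipschitz for $d_U$. We write $D$ for relative entropy.

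**Theorem 2.3.** *Let $F$ be a test function and let $D(P\|\mu)\le L$, with $L>0$.*

*(a) For every $U$, $\ |\mathbb E_PF-\mathbb E_\mu F|\le Cn^{2/3}L^{1/3}$.*

*(b) If $U$ is $b$-flat and $1\le L\le n$, then $\ |\mathbb E_PF-\mathbb E_\mu F|\le C_b\,n^{2/3}L^{1/3}\log^{-2/3}(en/L)$.*

*Proof of Theorem 2.2.* By inner regularity, assume that $A,B$ are compact and have positive volume. Then $F=d_U(\cdot,A)$ is lower semicontinuous, hence a test function. Apply Theorem 2.3 to the uniform distributions on $A$ and $B$, with $L=-\log\min\{\mathrm{Vol}(A),\mathrm{Vol}(B)\}$. Part (a) gives $\epsilon\le2Cn^{2/3}L^{1/3}$, as required.

For flat $U$, replace $L$ by $\max\{L,1\}$. If $L\le\epsilon$, then $\log(en/L)\ge\log(en/\epsilon)$, and part (b) gives $\Lambda\le C_bL$. If $L>\epsilon$, then $\Lambda\le\epsilon<L$. This proves the first claim.

For the second claim, let $S_k$ be the set of $x\in\mathcal X$ such that $f=k$ at all points of $\mathcal X$ within distance $\epsilon$ of $x$. This set is coanalytic, hence universally measurable, and $q_k(S_k)\ge1-\delta/\mathbb P(Y=k)$. It lies at distance more than $\epsilon$ from $\mathcal X\setminus f^{-1}(k)$, so the product of their volumes is at most $e^{-\alpha}$. The sets $S_k$ also lie at distance more than $\epsilon$ from one another, so at most one has volume above $e^{-\alpha}$. ∎

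We turn to Theorem 2.3. A test function varies by at most $1$ on each line parallel to $u_i$. Hence, if $g\in L^1(\mathbb R^n)$ integrates to zero on almost every such line,
$$\Big|\int Fg\Big|\le\tfrac12\|g\|_1=\int g_+ .\tag{1}$$

Let $\gamma_\sigma$ be the centred Gaussian density with covariance $\sigma^2I$. Then $F_\sigma=F*\gamma_\sigma$ is again a test function. Write $\mathcal I(\rho)=\int|\nabla\rho|^2/\rho$ for Fisher information. For every compactly supported distribution $\pi$,
$$|\mathbb E_\pi\nabla F_\sigma|^2\le\mathcal I(\pi*\gamma_\sigma)\le\frac n{\sigma^2},\qquad\|\nabla^2F_\sigma\|_{\rm HS}\le\frac{2\sqrt n}{\sigma^2}.\tag{2}$$
The first bound is (1) with $g=\partial_{u_i}(\pi*\gamma_\sigma)$, followed by Cauchy–Schwarz. For the last, put $h=\sigma/\sqrt2$. By (1), $|\partial_{u_i}F_h|\le1/h$. Convolving once more with $\gamma_h$ gives $|\nabla\partial_{u_i}F_\sigma|\le1/h^2$.

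The next two lemmas are proved in Appendix A. In both, $D(P\|\mu)\le L\le n/4$.

**Lemma 2.4** (Cost of smoothing). *For $2L/n\le\sigma\le1/2$,*
$$|\mathbb E_PF-\mathbb E_PF_\sigma|\le8n\sigma+C\sqrt{nL}\,\log(n/L).$$

The second lemma reduces the problem to translations of product measures. It uses stochastic localization (Eldan, 2013) and the relation between entropy and drift (see Lehec, 2013).

Let $\theta_t=tX+B_t$, where $X\sim P$ and $B$ is an independent Brownian motion. Let $\pi_t$ be the product measure on $\mathcal X$ with density proportional to $\exp(\langle\theta_t,x\rangle-t|x|^2/2)$, and let $a_t$ be its mean. The Stein kernel of its $j$th marginal is
$$\tau_j(x)=\frac1{\pi_{t,j}(x)}\int_x^1(y-a_{t,j})\,\pi_{t,j}(y)\,dy.$$
Put $\lambda=(1+t)/4$. The appendix shows that $0\le\lambda\tau_j\le1/2$. Given $\theta_t$, draw independent signs $\zeta_j$ with means $\lambda\int\tau_j\,d\pi_{t,j}$. Let $\pi_t^\zeta$ be the product measure with marginals proportional to $(1+\zeta_j\lambda\tau_j)\pi_{t,j}$.

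**Lemma 2.5** (Reduction to product measures). *The function $m_\sigma(t)=\mathbb E\,\mathbb E_{\pi_t}F_\sigma$ satisfies $m_\sigma(0)=\mathbb E_\mu F_\sigma$ and $m_\sigma(\infty)=\mathbb E_PF_\sigma$. For $T<T'\le\infty$,*
$$|m_\sigma(T')-m_\sigma(T)|^2\le32L\int_T^{T'}\frac{\mathbb E\,|\mathbb E_{\pi_t^\zeta}\nabla F_\sigma|^2}{(1+t)^2}\,dt.\tag{3}$$
*Moreover, for $\pi\in\{\pi_t,\pi_t^\zeta\}$, with marginals $\pi_j$, and for $L/n\le h\le1/2$,*
$$\mathbb E\,\mathcal I(\pi*\gamma_h)\le Cn(1+t+1/h),\qquad|(\log\pi_j)'|\le3(1+t)+2|B_{t,j}|.\tag{4}$$

*Proof of Theorem 2.3(a).* Since $0\le F\le n$, we may assume that $L/n$ is small. By (2) and (4), the numerator in (3) is at most $Cn\min\{\sigma^{-2},1+t+1/\sigma\}$. Integrating gives
$$|\mathbb E_PF_\sigma-m_\sigma(T)|^2\le CnL\Big(\log\frac1\sigma+\frac1{\sigma(1+T)}\Big).\tag{5}$$
Take $T=0$ and $\sigma=(L/n)^{1/3}$. With Lemma 2.4, this yields $|\mathbb E_PF-\mathbb E_\mu F_\sigma|\le Cn\sigma$. The same bound holds with $\mu$ in place of $P$, and the claim follows. ∎

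**Discussion on Theorem 2.2.**

1. The constant $C_k$ is the one in Theorem 2.2 of Pal et al. (2024), so the exponents can be compared directly. Theirs is larger than $\Lambda$ by an unbounded factor whenever $\epsilon=o(n)$. Section 4 shows that this loss is unavoidable.
2. The theorem gives exponentially small volumes. A variance bound for test functions would give only polynomial decay in $\epsilon$, and hence no localization exponent of this kind.

## 3 Flat Bases force an Additional Logarithmic Factor

The bound (2) uses the boundedness of $F$ along $u_i$ only over distances at which a smoothed measure still overlaps substantially with its translate. In a flat basis, we can use distances longer by a factor $\sqrt{\log(1/\sigma)}$. The reason is that, over these distances, the expectation of $F$ is close to a polynomial of bounded degree in the shift.

**Lemma 3.1.** *Let $U$ be $b$-flat and let $n^{-2/5}\le\sigma\le c_b$. Put $\ell=\log(1/\sigma)$ and $h=\sigma/\sqrt2$. Let $\pi$ be a product of smooth positive densities $\pi_j$ on $[0,1]$, each equal to a log-concave function times a function with values in $[\frac12,\frac32]$. Call $j$ regular if $|(\log\pi_j)'|\le\ell^4$ on $[0,1]$. If at most $\sigma^4n$ pixels are irregular, then every test function satisfies*
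$$|\mathbb E_\pi\nabla F_\sigma|^2+|\mathbb E_\pi\Delta F_\sigma|\le\frac{C_b}{\ell}\Big(\frac n\sigma+\mathcal I(\pi*\gamma_h)\Big).$$

*Proof.* We write $\lessapprox$ for an inequality up to a factor $C_b\ell^{C}$. Since $\sigma$ is small, $n$ is large. Put $\Psi=F_h$, $\nu=\pi*\gamma_h$ and $r=\sigma^{9/10}$. Unless indicated otherwise, expectations and function norms refer to $L^2(\nu)$.

Let $\mathcal G$ be the $\sigma$-field generated by the irregular pixels and by the regular pixels clipped to $[r,1-r]$. Define
$$s_j=-\nu_j'/\nu_j,\qquad I_j=\|s_j\|^2,\qquad\tilde I_j=\|\mathbb E[s_j\mid\mathcal G]\|^2.$$

**Step 1: the marginals.** Let $j$ be regular. Then $\pi_j\lessapprox1$, so $\nu_j$ has mass $\lessapprox r$ outside $[2r,1-2r]$. Lemma A.1 gives $I_j\lessapprox1/\sigma$.

Let $\nu^0=\mathbf 1_{[0,1]}*\gamma_h$. The ratio $\nu_j(x)/\nu^0(x)$ is the mean of $\pi_j$ under $N(x,h^2)$ conditioned on $[0,1]$. For $x\le r$, that law is stochastically dominated by $r+h|G|$, where $G$ is standard normal. Since $\ell^4r$ is small, the ratio is within a factor $2$ of $\pi_j(0)$.

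The restriction of $\nu^0$ to $(-\infty,r]$ is log-concave, has mass at least $r/3$, and has variance $O(r^2)$ after normalization. Hence $\nu_j$ conditioned on this layer has Poincaré constant $O(r^2)$. The conditional mean of $s_j$ there has absolute value $\nu_j(r)/\nu_j((-\infty,r])=O(1/r)$. The same statements hold on $[1-r,\infty)$.

On $[r,1-r]$, use
$$|\nu_j'(x)|\le\ell^4\nu_j(x)+\pi_j(0)\gamma_h(x)+\pi_j(1)\gamma_h(1-x).$$
Since $e^{-\ell^4}\le\pi_j\le e^{\ell^4}$ and $\gamma_h(r)\le h^{-1}\exp(-\sigma^{-1/5})$, we get $|s_j|\le\ell^4+1$ on this interval. Thus $\tilde I_j\lessapprox1/r$.

Irregular pixels satisfy $\tilde I_j\le I_j\le h^{-2}$. Altogether,
$$\mathcal I(\nu)\lessapprox\frac n\sigma,\qquad\frac1n\sum_jI_j^2\lessapprox\sigma^{-2},\qquad\frac1n\sum_j\tilde I_j^2\lessapprox r^{-2}.\tag{6}$$

**Step 2: $\Psi$ depends weakly on positions within the layers.** Choose a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ outside $(r,1-r)$, vanishes on $[2r,1-2r]$, and has $|\omega'|\le2/r$. Define a vector field by $v_j=\omega(x_j)\partial_j\Psi$ for regular $j$, and $v_j=0$ otherwise. Integration by parts and (1) give
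$$\mathbb E\langle v,\nabla\Psi\rangle=-\sum_i\int\Psi\,\partial_{u_i}\big(\nu\langle v,u_i\rangle\big)\le\mathbb E\,|v||\nabla\log\nu|+\mathbb E\sum_i|\langle u_i,(\nabla v)u_i\rangle|.$$

By (2), $|v|\le C\sqrt n/\sigma$ and $\|\nabla v\|_{\rm HS}\le C\sqrt n/\sigma^2$. Let $\Pi$ project onto the regular pixels outside $[2r,1-2r]$. Then $\nabla v=\Pi\nabla v$, so the last sum is at most $\|\Pi\|_{\rm HS}\|\nabla v\|_{\rm HS}$. Also $\mathbb E\|\Pi\|_{\rm HS}^2\lessapprox nr$. It follows that $\mathbb E\langle v,\nabla\Psi\rangle\lessapprox n\sqrt r/\sigma^2$.

Given $\mathcal G$, the pixels in the layers are independent, with Poincaré constants $O(r^2)$. The whole measure $\nu$ has Poincaré constant $O(1)$. Therefore
$$\|\Psi-\mathbb E[\Psi\mid\mathcal G]\|^2\le Cr^2\,\mathbb E\langle v,\nabla\Psi\rangle\lessapprox n\sigma^{1/4},\qquad\mathrm{Var}(\Psi)\le\frac{Cn}{\sigma^2}.\tag{7}$$

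**Step 3: the high-order parts of translations are almost orthogonal.** Represent $x_j\sim\nu_j$ as a sample of $\pi_j$ plus $hG$. For $a\in\mathbb C$, define the mean-zero function
$$g_j(a)=\frac{\nu_j(x_j-a)}{\nu_j(x_j)}-1=\mathbb E\big[e^{aG/h-a^2/2h^2}-1\,\big|\,x_j\big].$$
It is entire in $a$. For $|a|\le h$, the Hermite expansion of the exponential gives
$$\|g_j(a)\|^2\le2|a|^2/h^2,\qquad\|g_j(a)-as_j\|\le|a|^2/h^2.\tag{8}$$
Set
$$z_0^2=\frac{n\ell}{16b^2\,(n/\sigma+\mathcal I(\nu))},\qquad Z_i(z)=\sum_{J\subseteq[n],\,|J|\ge30}\ \prod_{j\in J}g_j(zu_{ij}).$$
Let $\delta_i$ be the maximum of $|\mathbb E\,\Psi Z_i(z)|$ over $z\in[-z_0,z_0]$. We claim that
$$\sum_i\delta_i^2\le n.\tag{9}$$

Let $z_i$ attain the maximum, and abbreviate $Z_i=Z_i(z_i)$ and $g_{ij}=g_j(z_iu_{ij})$. We have $z_0^2\le\sigma\ell$ and $\sigma\sqrt n\ge n^{1/10}$. Flatness and (8) therefore give
$$\|g_{ij}\|^2\lessapprox\frac1{n\sigma},\qquad\sum_j\|g_{ij}-z_iu_{ij}s_j\|^2\lessapprox n^{-1/5},\qquad\sum_j\|g_{ij}\|^2\le\frac\ell8+1.\tag{10}$$

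Fix $i,i'$. Put $k_j=\langle g_{ij},g_{i'j}\rangle$ and $\kappa=|\sum_jk_j|+(\sum_jk_j^2)^{1/2}$. By independence, $\langle Z_i,Z_{i'}\rangle$ is the sum of the coefficients of degree at least $30$ in the polynomial $\prod_j(1+wk_j)$. By (10), its absolute value is at most $e\sigma^{-1/8}$. On the circle $|w|=1/\kappa$,
$$\Big|\prod_j(1+wk_j)\Big|\le\exp\Big(|w|\Big|\sum_jk_j\Big|+\frac{|w|^2}2\sum_jk_j^2\Big)\le e.$$
So the coefficient of degree $d$ is at most $e\kappa^d$ in absolute value. Using this when $\kappa\le1/2$, and the previous bound otherwise, we get
$$|\langle Z_i,Z_{i'}\rangle|\le C\sigma^{-1/8}\kappa^{30}.$$

Let $\Gamma_{ii'}=\sum_jI_ju_{ij}u_{i'j}$. By (10), $\kappa\lessapprox z_0^2|\Gamma_{ii'}|+n^{-1/10}$. By orthonormality and flatness,
$$\sum_{i'}\Gamma_{ii'}^2=\sum_jI_j^2u_{ij}^2\le\frac{b^2}n\sum_jI_j^2.$$
Consequently,
$$\sum_{i'}|\langle Z_i,Z_{i'}\rangle|\lessapprox\sigma^{-1/8}\bigg[\Big(\frac{\sigma^2}n\sum_jI_j^2\Big)^{15}+n^{-2}\bigg].\tag{11}$$
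By (6), the Gram matrix of the $Z_i$ has operator norm $\lessapprox\sigma^{-1/8}$.

Conditioning on $\mathcal G$ acts separately on each pixel and contracts the norms in (10). So (11) also holds for the functions $\mathbb E[Z_i\mid\mathcal G]$, with $\tilde I_j$ in place of $I_j$. Since $(\sigma/r)^{30}=\sigma^3$, their Gram matrix has norm $\lessapprox\sigma^{3-1/8}$. Now
$$\mathbb E\,\Psi Z_i=\big\langle\Psi-\mathbb E[\Psi\mid\mathcal G],\,Z_i\big\rangle+\big\langle\Psi-\mathbb E\Psi,\,\mathbb E[Z_i\mid\mathcal G]\big\rangle.$$
The two Gram bounds and (7) give $\sum_i\delta_i^2\lessapprox n\sigma^{1/8}+n\sigma^{7/8}$. This proves (9).

**Step 4: polynomial approximation.** Let
$$\phi_i(z)=\mathbb E_\pi F_\sigma(x+zu_i)=\mathbb E\Big[\Psi\prod_j\big(1+g_j(zu_{ij})\big)\Big].$$
Since $F_\sigma$ is a test function, $|\phi_i(z)-\phi_i(0)|\le1$ for real $z$.

The entire function $\phi_i(z)-\mathbb E\,\Psi Z_i(z)$ involves only sets with $|J|\le29$. By (8), orthogonality and $|\Psi|\le n$, its modulus is at most $Cn^{16}$ on the disc $|z|\le h\sqrt n/b$. This radius is at least $n^{1/4}z_0$. Its Taylor polynomial $Q_i$ of degree $64$ therefore approximates it within $1$ on $[-z_0,z_0]$.

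Thus $|Q_i-\phi_i(0)|\le2+\delta_i$ on that interval. Since $Z_i(z)=O(z^{30})$, the first two derivatives of $Q_i$ and $\phi_i$ agree at $0$. All norms on polynomials of degree at most $64$ are equivalent, so
$$z_0|\phi_i'(0)|+z_0^2|\phi_i''(0)|\le C(1+\delta_i).$$
By (9), $\sum_i\phi_i'(0)^2+\sum_i|\phi_i''(0)|\le Cn/z_0^2$. This proves the lemma. ∎

*Proof of Theorem 2.3(b).* We may assume that $\ell_0=\log(n/L)$ is large in terms of $b$. Set
$$\sigma_1=\Big(\frac L{n\ell_0^2}\Big)^{1/3},\qquad\sigma_2=\ell_0\sigma_1,\qquad T=\ell_0^2.$$
Fix $\sigma\in[\sigma_1,\sigma_2]$, $t\le T$ and $\pi\in\{\pi_t,\pi_t^\zeta\}$. Then $\ell=\log(1/\sigma)$ lies in $[\ell_0/4,\ell_0]$. Also $\sigma\ge n^{-2/5}$, because $L\ge1$.

By (4), each pixel is irregular with probability at most $2e^{-c\ell^6}$. By Markov's inequality, the hypothesis of Lemma 3.1 fails with probability at most $\sigma^2$. Use (2) on that event, and Lemma 3.1 with (4) off it. We obtain
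$$\mathbb E\Big[|\mathbb E_\pi\nabla F_\sigma|^2+|\mathbb E_\pi\Delta F_\sigma|\Big]\le\frac{C_bn}{\sigma\ell_0}.\tag{12}$$
Recall that $L=n\sigma_1^3\ell_0^2$ and $\partial_\sigma F_\sigma=\sigma\Delta F_\sigma$. We now have four estimates:
$$\begin{aligned}
|\mathbb E_PF-\mathbb E_PF_{\sigma_1}|&\le Cn\sigma_1&&\text{by Lemma 2.4},\\
|\mathbb E_PF_{\sigma_1}-m_{\sigma_1}(T)|&\le Cn\sigma_1&&\text{by (5)},\\
|m_{\sigma_1}(T)-m_{\sigma_2}(T)|&\le C_bn\sigma_2/\ell_0=C_bn\sigma_1&&\text{by (12)},\\
|m_{\sigma_2}(T)-\mathbb E_\mu F_{\sigma_2}|&\le C_b\sqrt{nL/(\sigma_2\ell_0)}=C_bn\sigma_1&&\text{by (3) and (12)}.
\end{aligned}$$
Hence $|\mathbb E_PF-\mathbb E_\mu F_{\sigma_2}|\le C_bn\sigma_1$. Applying this also to $P=\mu$, with the same $L$, completes the proof. ∎

## 4 Attaining the Exponent via a Linear Classifier

We now show that Theorem 2.2 cannot be improved for any flat basis.

**Theorem 4.1.** *Let $U$ be $b$-flat, $1\le\epsilon\le c_bn$ and $2/n\le\delta\le1/2$. There is a balanced two-class distribution and a linear classifier $f$, with decision regions of volume $1/2$, such that $R_U(f,\epsilon)\le\delta$ and, for both classes,*
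$$q_k(S)\ge\tfrac12\quad\Longrightarrow\quad\mathrm{Vol}(S)\ge\delta^{C_b}e^{-C_b\Lambda}.$$

**Key Intuition.** A vector that is sparse in a flat basis moves many pixels. A fixed move of size $s$ in every pixel keeps a random image in the cube with probability about $e^{-sn}$. The attacker can choose among about $e^{\epsilon\log(en/\epsilon)}$ supports, which suggests that $sn$ cannot exceed $\epsilon\log(en/\epsilon)$ by much.

The following lemma makes this precise. Its proof, in Appendix A, applies Maurey's empirical method at several scales. Rudelson and Vershynin (2008) used that method for sparse vectors in bounded orthonormal systems.

**Lemma 4.2.** *Let $U$ be $b$-flat, and let $X\in\mathcal X$ have independent pixels with densities between $1/2$ and $3/2$. With probability at least $1-1/n$, every $v$ with $d_U(v,0)\le\epsilon$ and $X+v\in\mathcal X$ satisfies*
$$|v|\le C_b\,\frac{\epsilon\log(en/\epsilon)}{\sqrt n}.$$

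*Proof of Theorem 4.1.* By Khintchine's inequality, some signs $\xi_i$ make the unit vector $w=n^{-1/2}\sum_i\xi_iu_i$ satisfy $\|w\|_1\ge\sqrt{n/3}$. Let $f(x)=\operatorname{sign}\langle w,x-\frac12\mathbf 1\rangle$. On the event of Lemma 4.2, every attack satisfies
$$|\langle w,v\rangle|\le\sqrt{\epsilon/n}\,|v|\le C_b\sqrt\Lambda=:M.$$
Define the class conditionals by
$$q_\pm(x)=\prod_j\big(1\pm\eta\operatorname{sign}(w_j)(2x_j-1)\big),\qquad\eta=\frac{6\big(M+\sqrt{\log(2/\delta)}\big)}{\|w\|_1}.$$
If $c_b$ is small, then $n$ is large and $\Lambda/n$ is small. Hence $\eta\le1/2$, and Lemma 4.2 applies.

Under $q_\pm$, the score $\langle w,X-\frac12\mathbf 1\rangle$ has mean $\pm\eta\|w\|_1/6$. By Hoeffding's inequality, it has the correct sign and magnitude above $M$, except with probability at most $(\delta/2)^2$. Therefore $R_U(f,\epsilon)\le(\delta/2)^2+1/n\le\delta$.

Finally, Cauchy–Schwarz gives
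$$q_\pm(S)^2\le\mathrm{Vol}(S)\int q_\pm^2\le\mathrm{Vol}(S)\,e^{n\eta^2/3}.$$
The claim follows from $n\eta^2/3\le72\big(M^2+\log(2/\delta)\big)$. ∎

**Consequences for Impossibility Results.** For pixel attacks, bounded class densities rule out robustness once $\epsilon\gg\sqrt n$ (Shafahi et al., 2019). For attacks in a flat basis, the threshold is $(n/\log n)^{2/3}$.

**Example 4.3.** Let $X$ be uniform on $\mathcal X$, labelled by whether $X_1>1/2$. Let $f$ threshold the first pixel. This is the Box-NN classifier of Pal et al. (2024) whose two boxes are the halves of the cube, and changing one pixel defeats it.

In a $b$-flat basis, however, every attack has $|v_1|\le b\sqrt{\epsilon/n}\,|v|$. Lemma 4.2 then gives $R_U(f,\epsilon)\le C_b\sqrt\Lambda$, which tends to zero for $\epsilon=o((n/\log n)^{2/3})$. Conversely, if $\epsilon/(n/\log n)^{2/3}\to\infty$, the proof of Theorem 2.2 shows that one of the two sets $S_k$ has volume $o(1)$. Every classifier then has robust risk at least $1/2-o(1)$.

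## 5 Conclusion, Limitations and Future Work

The localization forced by sparse attacks depends on the basis. In every flat basis, the exponent is $\Theta(\epsilon^3n^{-2}\log^2(en/\epsilon))$. The best exponent valid in all orthonormal bases lies between this quantity and $c\epsilon^3/n^2$. We do not know whether some non-flat basis needs less localization than the flat ones.

Attacks here must stay in the cube. Allowing them to leave does not change the order of the exponent: apply Theorem 4.1 with budget $2\epsilon$, and classify by the nearest set $S_k$ in the distance $d_U$. Clipping after the attack is a different model, in which one large constant DCT coefficient erases the image. Our constants are large, so the results describe scaling with dimension and do not give numerical certificates at the size of MNIST.

## Appendix A: Auxiliary Lemmas and Proofs

We use the following standard facts.

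- **Entropy inequality.** $\mathbb E_PW\le D(P\|Q)+\log\mathbb E_Qe^W$.
- **Marton (1986).** If $Q$ is a product in the coordinates of $U$, then $|\mathbb E_PF-\mathbb E_QF|\le\sqrt{nD(P\|Q)/2}$ for every test function $F$.
- **Strong log-concavity** (Bobkov and Ledoux, 2000; Otto and Villani, 2000). If $Q$ is $N(y,tI)$ conditioned on a convex body, then $\mathrm{Cov}(Q)\preceq tI$ and $W_2^2(P,Q)\le2tD(P\|Q)$.
- **Poincaré constants.** A log-concave law on $\mathbb R$ has Poincaré constant at most $12$ times its variance (Bobkov, 1999). These constants tensorize, are subadditive under convolution, and change by a bounded factor when the density does.

**Lemma A.1.** *Let $\pi$ be a smooth positive density on $[0,1]$, let $h\le1/2$, and let $N_h=[0,h]\cup[1-h,1]$. Then*
$$\mathcal I(\pi*\gamma_h)\le2\int\big((\log\pi)'\big)^2d\pi+\frac{3\pi(N_h)}{h^2}.$$

*Proof.* Let $\chi(x)=\min\{1,x/h,(1-x)/h\}$. Take independent $X\sim\pi$ and $G\sim N(0,1)$, and a smooth compactly supported $\varphi$. Split $\varphi'(X+hG)$ with the weights $\chi(X)$ and $1-\chi(X)$. Integrate the first part by parts in $X$, and the second in $G$. This gives $\mathbb E\varphi'(X+hG)=\mathbb E[W\varphi(X+hG)]$, where
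$$W=-\chi'(X)-\chi(X)(\log\pi)'(X)+(1-\chi(X))G/h.$$
Up to sign, the score of $\pi*\gamma_h$ is therefore $\mathbb E[W\mid X+hG]$. Hence $\mathcal I(\pi*\gamma_h)\le\mathbb EW^2$, which is at most the stated bound. ∎

*Proof of Lemma 2.4.* As in Otto and Villani (2000), we bound a transport cost by integrating its speed along a diffusion. Let $\rho_t=P*\gamma_{\sqrt t}$ and $\nu_t=\mu*\gamma_{\sqrt t}$, and let $H$ denote differential entropy.

We have $\nu_t(y)\le\exp(-\mathrm{dist}(y,\mathcal X)^2/2t)$, where the distance is Euclidean. Hence $\int\sqrt{\nu_t}\le(1+2\sqrt{\pi t})^n\le e^{4n\sqrt t}$. The entropy inequality with $W=-\frac12\log\nu_t$ gives $H(\rho_t)\le D(\rho_t\|\nu_t)+8n\sqrt t$. Since $D(\rho_t\|\nu_t)\le L$ and $H(P)\ge-L$,
$$0\le H(\rho_t)-H(P)\le2L+8n\sqrt t.\tag{13}$$

Let $P^y$ and $\mu^y$ be the conditional laws of $X$ given $X+\sqrt tG=y$, under the priors $P$ and $\mu$. Bayes' formula and the chain rule give
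$$\mathbb E_{y\sim\rho_t}D\big(P^y\|N(y,tI)\big)=H(\rho_t)-H(P),\qquad\mathbb E_{y\sim\rho_t}D(P^y\|\mu^y)\le L.$$
The Gaussian is a product in the coordinates of $U$. At $t_0=(L/n)^2$, Marton's inequality and (13) therefore give
$$|\mathbb E_PF-\mathbb E_{\rho_{2t_0}}F|\le\sqrt{5nL}.\tag{14}$$

For larger $t$, let $\beta_i$ and $\beta_i'$ be the standard deviations of $\langle u_i,X\rangle$ under $P^y$ and $\mu^y$. Put $e_i=|\beta_i-\beta_i'|/\sqrt t$. Strong log-concavity gives $\beta_i'\le\sqrt t$ and
$$\mathbb E\sum_ie_i^2\le t^{-1}\,\mathbb E\,W_2^2(P^y,\mu^y)\le2L.$$
Differentiating the Gaussian convolution,
$$\frac{\partial_{u_i}^2\rho_t}{\rho_t}=(\partial_{u_i}\log\rho_t)^2+\frac{\beta_i^2-t}{t^2}\le(\partial_{u_i}\log\rho_t)^2+\frac{2e_i+e_i^2}t.$$
By the heat equation and (1),
$$\Big|\frac d{dt}\mathbb E_{\rho_t}F\Big|\le\frac12\sum_i\int(\partial_{u_i}^2\rho_t)_+\le\frac12\mathcal I(\rho_t)+\frac{3\sqrt{nL}}t.$$
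Integrate from $2t_0$ to $\sigma^2$, using de Bruijn's identity $\frac d{dt}H(\rho_t)=\frac12\mathcal I(\rho_t)$. Together with (13) and (14), this proves the lemma. ∎

*Proof of Lemma 2.5.* We first bound the Stein kernel, dropping the indices $t,j$. Since $\pi$ has mean $a$,
$$(\tau\pi)(x)=\int_x^1(y-a)\pi(y)\,dy=\int_0^x(a-y)\pi(y)\,dy\ge0.$$
Using the first integral to the right of the mode, and the second to its left, gives $\tau\le1$. For $t>0$, the function $\pi/t-\tau\pi$ is nonnegative at $0$ and $1$. Its derivative $(\theta/t-a)\pi$ has constant sign, so $\tau\le1/t$. Thus $\lambda\tau\le1/2$.

Next, $\pi_0=\mu$ and $\pi_t$ converges weakly to $\delta_X$. This gives the two endpoint values of $m_\sigma$. Itô's formula (see Bizeul and Klartag, 2025, Section 2) gives
$$d\,\mathbb E_{\pi_t}F_\sigma=\big\langle\mathrm{Cov}_{\pi_t}(F_\sigma,x),\,d\theta_t-a_t\,dt\big\rangle.$$
In its own filtration, $\theta_t$ has drift $a_t'=\mathbb E[X\mid\theta_{\le t}]$. Under the prior $\mu$, its drift would be $a_t$. Both drifts are bounded, so Girsanov's theorem and data processing give $\mathbb E\int_0^\infty|a_t'-a_t|^2dt\le2L$. By Cauchy–Schwarz,
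$$|m_\sigma(T')-m_\sigma(T)|^2\le2L\int_T^{T'}\mathbb E\,|\mathrm{Cov}_{\pi_t}(F_\sigma,x)|^2\,dt.$$

By construction, $\mathbb E_\zeta\pi^\zeta_{t,j}=\pi_{t,j}$ and $\mathbb E_\zeta[\zeta_j\pi^\zeta_{t,j}]=\lambda\tau_j\pi_{t,j}$. Integration by parts therefore gives
$$\lambda\,\mathrm{Cov}_{\pi_t}(F_\sigma,x_j)=\lambda\,\mathbb E_{\pi_t}[\tau_j\partial_jF_\sigma]=\mathbb E_\zeta\big[\zeta_j\,\mathbb E_{\pi_t^\zeta}\partial_jF_\sigma\big].$$
Jensen's inequality now yields (3).

It remains to prove (4). From $\tau_j'=-(x-a_{t,j})-(\theta_{t,j}-tx)\tau_j$ we obtain, for either choice of $\pi$,
$$|(\log\pi_j)'(x)|\le2|\theta_{t,j}-tx|+2\lambda|x-a_{t,j}|.\tag{15}$$
This gives the pointwise bound in (4).

Under the prior $\mu$, the coordinates of $\theta_t$ are independent and $\pi_t$ is the posterior. Under that prior,
$$\mathbb E\,\pi_{t,j}(N_h)=2h,\qquad\mathbb E\exp\Big(\frac1{4t}\int(\theta_{t,j}-tx)^2d\pi_{t,j}\Big)\le\mathbb Ee^{G^2/4}=\sqrt2.$$
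The law of $\theta_t$ under $P$ has relative entropy at most $L$ with respect to its law under $\mu$. So under $P$, the entropy inequality gives
$$\mathbb E\sum_j\pi_{t,j}(N_h)\le L+4nh,\qquad\mathbb E\sum_j\int(\theta_{t,j}-tx)^2d\pi_{t,j}\le6nt.$$
Also $\lambda^2\mathrm{Var}(\pi_{t,j})=\lambda^2\int\tau_j\,d\pi_{t,j}\le\lambda/2$. Insert these bounds and (15) into Lemma A.1, and use $\mathbb E_\zeta\pi_t^\zeta=\pi_t$ and $L\le nh$. This gives the first bound in (4). ∎

*Proof of Lemma 4.2.* Let $m=\epsilon\log(en/\epsilon)$, $a_0=C_2m/n$ and $r_0=6a_0\sqrt n$. We choose a constant $C_1$ large in terms of $b$, and then $C_2$ large in terms of $C_1$ and $b$.

*A good event.* Call an integer $l\ge1$ admissible if $4^la_0<1$ and $16^l<36b^2\epsilon$. For such $l$, put
$$a=4^la_0,\qquad q=32^{-l},\qquad M=\lceil C_18^{-l}\epsilon\rceil\le2C_18^{-l}\epsilon.$$
Let $\mathcal N_l$ be the set of averages of $M$ vectors from $\{\pm\sqrt\epsilon\,r_0u_i\}$, with repetition allowed. Since $4^l\le n/\epsilon$,
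$$\log|\mathcal N_l|\le M\log(e+2en/M)\le6C_18^{-l}m,\qquad\text{while}\qquad aqn=C_28^{-l}m.$$

Let $T_l=\{j:X_j\notin[a/4,1-a/4]\}$. Say that pixel $j$ *blocks* a vector $w$ if $w_j>a/2$ and $X_j>1-a/4$, or if $w_j<-a/2$ and $X_j<a/4$. Each pixel with $|w_j|>a/2$ blocks $w$ with probability at least $a/8$, independently of the others. Consider the following two conditions.

- $|T_l|\le2an$.
- Every $w\in\mathcal N_l$ with at least $qn/2$ entries exceeding $a/2$ in absolute value is blocked by more than $aqn/32$ pixels.

By Chernoff's bound, they both hold except with probability $(1+|\mathcal N_l|)e^{-aqn/128}\le2e^{-aqn/256}$. Admissibility gives
$$8^{-l}m\ge c_b\,\epsilon^{1/4}\log(en/\epsilon)\ge\tfrac14c_b\log(en).$$
So this probability is at most $n^{-2}$. There are at most $n$ admissible levels. With probability at least $1-1/n$, both conditions hold at all of them.

*No long attack exists on this event.* Suppose that some attack has length at least $r_0$. Since the cube is convex, we may shrink it to an attack $v$ with $|v|=r_0$. Let $N_l=\#\{j:|v_j|>4^la_0\}$. If $N_l\le32^{-l}n$ for all $l\ge1$, then
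$$|v|^2\le na_0^2+\sum_{l\ge0}16^{l+1}a_0^2N_l\le33na_0^2<r_0^2.$$
Hence $N_l>32^{-l}n$ for some $l\ge1$. This level is admissible, because $\|v\|_\infty\le1$ and $\|v\|_\infty\le b\sqrt{\epsilon/n}\,r_0=6b\sqrt\epsilon\,a_0$.

The vector $v$ lies in the convex hull of $\{\pm\sqrt\epsilon\,r_0u_i\}$. Let $w\in\mathcal N_l$ be the average of $M$ independent samples from this set, each with mean $v$. Call pixel $j$ an error if $|w_j-v_j|>a/4$. The samples have entries bounded by $6b\sqrt\epsilon\,a_0$. By Hoeffding's inequality, each pixel is an error with probability at most
$$2\exp\big(-C_12^l/(1152b^2)\big)\le q/200.$$

By Markov's inequality, some outcome $w$ has at most $3qn/200$ errors in total, and at most $6aqn/200<aqn/32$ errors in $T_l$. The first bound shows that $w$ has at least $qn/2$ entries exceeding $a/2$ in absolute value. It is therefore blocked by more than $aqn/32$ pixels. But $X+v\in\mathcal X$, so every blocking pixel is an error in $T_l$. This is a contradiction. ∎
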